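# Lower bounds for small sample cluster-robust methods: weighted fixed effects models and multiple-constraint tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cluster-robust inference often relies on the bias-reduced (CR2) variance estimator and the approximate Hotelling's $T^2$ (AHT) test of Pustejovsky and Tipton (2018). We establish limits on both methods that apply even when their working model is correct. First, their unbiasedness theorem can fail when weights are combined with cluster fixed effects, and CR2 can then be inconsistent. If the weight matrices commute with the working model and have condition number at most $\kappa$, the worst-case ratio of expected to true variance is $4\kappa/(1+\kappa)^2$. Second, we study tests of $q$ constraints under ordinary least squares with independent, homoskedastic normal errors. For cluster leverage at most $h=1/k$, where $k$ is an integer and $6\le k\le q$, we find the exact number of AHT degrees of freedom beyond which a finite critical value controls size over all designs. It is $q(q+1)h(1-h)/(1+h)$, whereas Hotelling's distribution suggests $q-1$. With unrestricted leverage, the threshold lies between $(q^2-1)/3$ and $q^2-1$. Consequently, the worst-case size of the AHT test over designs is one for every $q\ge3$.

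## 1 INTRODUCTION

Regressions with fixed effects are usually reported with cluster-robust standard errors. These are justified as the number of clusters grows, and they can mislead when a few clusters carry most of the information about a parameter (Cameron and Miller 2015; MacKinnon, Nielsen, and Webb 2023).

As a leading example, take an experiment randomized within schools and analyzed with school fixed effects and clustering by school. The analyst may weight students by their inverse assignment probabilities. She may also estimate several treatment effects for each type of school and test them jointly.

Pustejovsky and Tipton (2018, 2023), henceforth PT, developed small-sample methods that cover both steps. They extended the CR2 estimator of Bell and McCaffrey (2002) to weighted regressions with arbitrary fixed effects. Their Theorem 1 states that the extension is unbiased under a working model for the errors. For joint hypotheses they proposed the AHT test, which summarizes the design by a single degrees of freedom parameter $\eta$ (see also Krishnamoorthy and Yu 2004; Tipton and Pustejovsky 2015). In their simulations the test seldom exceeded its nominal level, and then only slightly.

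This paper asks which guarantees can hold over all designs when the working model is correct. We first compute the bias of CR2 under weighting. It need not be zero and need not shrink as clusters are added. We bound it sharply when the weights commute with the working model, and we give a modification that removes it.

Our main result concerns joint tests under ordinary least squares (OLS) with independent, homoskedastic normal errors. The AHT test supplies a finite critical value whenever $\eta>q-1$. We show that, over designs with cluster leverage at most $h\in[1/q,1]$, no finite critical value is valid until $\eta$ is of order $hq^2$. We find the threshold exactly when $1/h$ is an integer between $6$ and $q$.

Our work is related to earlier worst-case analyses of robust tests. Hansen (2025) showed that conventional cluster-robust intervals can have zero coverage when the error covariance is unrestricted. Pötscher and Preinerstorfer (2018) gave conditions under which a finite critical value controls size for a fixed design and a family of covariances. In contrast, we fix the covariance at the working model and vary the design. Qiu and Zhang (2018) bounded the multivariate Behrens–Fisher distribution under proportional covariances, and Bailly et al. (2026) bounded the error of Wishart approximations to sums of independent Wishart matrices. General designs produce correlated cluster scores, which those results do not cover. We handle them through linear spaces of singular matrices (Flanders 1962), whose connection to correlated Gaussian matrices also appears in Nie (2021).

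The rest of this section sets out the framework. Section 2 treats bias, Section 3 treats hypothesis tests, Section 4 gives two examples, and Section 5 concludes.

### 1.1 Econometric framework

We use the model of PT,
$$y_i=R_i\beta+S_i\gamma+T_i\mu+\epsilon_i,\qquad i=1,\dots,m,$$
with fixed regressors and errors that have mean zero and are independent across clusters. Symbols without a subscript denote stacked matrices. The matrix $S$ holds controls, and each column of $T$ is supported on a single cluster. We assume that $X=[R\ S\ T]$ has full column rank.

The weights $W=\operatorname{diag}(W_i)$ and the working model $\Phi=\operatorname{diag}(\Phi_i)$ are fixed and positive definite. Throughout, the working model is correct, and we normalize its scale so that $\operatorname{Var}(\epsilon_i)=\Phi_i$.

Write $H_Z=Z(Z'WZ)^{-1}Z'W$ and define
$$\ddot U=(I-H_T)[R\ S],\qquad \ddot R=(I-H_{[S\,T]})R,\qquad M=(\ddot R'W\ddot R)^{-1}.$$
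Then $\hat\beta=M\ddot R'Wy$, and the residuals are $e=(I-H_X)y$. As in PT's Theorem 1, we assume that each $L_i=\sum_{j\ne i}\ddot U_j'W_j\ddot U_j$ is nonsingular. The symbol $\|\cdot\|$ denotes the Frobenius norm.

## 2 BIAS REDUCED LINEARIZATION

Let $\Psi_i=(I-H_X)_i\Phi(I-H_X)_i'$ be the variance of $e_i$, and let $\Phi_i=D_i'D_i$ be the Cholesky factorization. PT define CR2 by
$$V=M\Big(\sum_i\ddot R_i'W_iA_ie_ie_i'A_iW_i\ddot R_i\Big)M,\qquad A_i=D_i'B_i^{+1/2}D_i,\qquad B_i=D_i\Psi_iD_i', \tag{1}$$
where $B_i^{+1/2}$ is the symmetric square root of the Moore–Penrose inverse.

Cluster fixed effects make $B_i$ singular. Unbiasedness then requires the columns of $D_iW_i\ddot R_i$ to lie in its range. PT's proof infers this from positive definiteness of $D_iW_i$, but a positive definite matrix need not preserve a given subspace. The step remains in their revised paper, which corrected a different theorem.

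**Theorem 1.** *Under the assumptions of Section 1.1, the following hold.*

*(a) The bias of CR2 is given by*
$$\operatorname{Var}(\hat\beta)-\mathrm E(V)=M\Big(\sum_i\ddot R_i'W_i^2T_i\,(T_i'W_i\Phi_i^{-1}W_iT_i)^+\,T_i'W_i^2\ddot R_i\Big)M .$$
*Hence $V$ is unbiased if and only if $T_i'W_i^2\ddot R_i=0$ for every $i$.*

*(b) If each $W_i$ commutes with $\Phi_i$ and has condition number at most $\kappa$, then*
$$\mathrm E(V)\succeq\frac{4\kappa}{(1+\kappa)^2}\operatorname{Var}(\hat\beta).$$
*For every rational $\kappa\ge1$ and every $m\ge2$, equality holds in some design with diagonal $W$ and $\Phi=I$.*

*(c) Let $P_i=I-T_i(T_i'W_iT_i)^+T_i'W_i$. If $D_i$ in (1) is replaced by $(P_i\Phi_iP_i')^{1/2}$, then $V$ is exactly unbiased.*

The proof is in Appendix A. PT's conclusion stands for OLS, for weights that are constant within clusters, and for models without cluster-specific effects. Part (b) covers the working models $\Phi=I$ and $\Phi=W^{-1}$. Its equality case is an ordinary weighted experiment, described in Section 4.1.

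## 3 HYPOTHESIS TESTING

In this section we take $W=\Phi=I$ and $\epsilon\sim N(0,I)$, so that CR2 is unbiased. We test $H_0:C\beta=0$, where $C$ has full row rank $q\ge2$. A *design* consists of $X$, the clustering, and $C$. All probabilities are computed under $H_0$.

With $G=CMC'$, the Wald statistic is
$$Q=z'\Omega^{-1}z,\qquad z=G^{-1/2}C\hat\beta,\qquad \Omega=G^{-1/2}CVC'G^{-1/2}.$$
Here $z\sim N(0,I_q)$ is independent of $\Omega$, and $\mathrm E(\Omega)=I$. The AHT degrees of freedom match the total variance of $\Omega$ to that of a scaled Wishart matrix:
$$\eta=\frac{q(q+1)}{\mathrm E\|\Omega-I\|^2}. \tag{2}$$
For $\eta>q-1$, the AHT test refers $(\eta-q+1)Q/(\eta q)$ to the $F(q,\eta-q+1)$ distribution.

### 3.1 Designs with bounded leverage

Define the *cluster leverage* of a design as
$$h=\max_i\lambda_{\max}\big(\ddot U_i(\ddot U'\ddot U)^{-1}\ddot U_i'\big).$$
The assumption on $L_i$ is equivalent to $h<1$. Call a design *regular* if $\Omega$ is almost surely nonsingular, and set
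$$\pi(c;h_0,\eta_0)=\sup\{\Pr(Q>c):\text{ regular designs with }q\text{ constraints},\ h\le h_0,\ \eta\ge\eta_0\}.$$
The numbers of clusters, observations, and controls are unrestricted. If $\pi\to0$ as $c\to\infty$, then every significance level can be guaranteed by a finite critical value. If $\pi=1$ for all $c$, then none can.

**Theorem 2.** *Let*
$$\psi(h)=q(q+1)\,\frac{h(1-h)}{1+h}.$$

*(a) If $k$ is an integer with $2\le k\le q$ and $\eta_0<\psi(1/k)$, then $\pi(c;1/k,\eta_0)=1$ for every finite $c$.*

*(b) If $0<h_0\le1/6$ and $\eta_0>\psi(h_0)$, then $\pi(c;h_0,\eta_0)\to0$ as $c\to\infty$.*

The proof is in Appendices B and C. For $6\le k\le q$, the two parts show that $\psi(1/k)$ is the exact threshold. Because $\psi(1/q)=q-1$, Hotelling's threshold corresponds to leverage $1/q$. With $q=30$ and leverage at most $0.1$, the threshold is about $76$ rather than $29$.

Part (a) builds on the familiar fact that $k$ clusters cannot support a test of $k$ constraints (Cameron and Miller 2015). Such a group of clusters can be hidden among well-estimated constraints, because (2) averages over all entries of $\Omega$. The harder direction is part (b), which shows that no pattern of correlation among cluster scores conceals a near-singularity more effectively.

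### 3.2 Designs with unrestricted leverage

At high leverage, correlation among the scores does permit worse examples. Call a design *isotropic* if $\operatorname{Var}(w'\Omega w)$ is the same for all unit vectors $w$. Equivalently, all contrasts within the hypothesis have the same Satterthwaite degrees of freedom, as they would if the Wishart approximation were exact.

**Theorem 3.** *(a) If $\eta_0<(q^2-1)/3$, then $\pi(c;1,\eta_0)=1$ for every finite $c$, even when the supremum is restricted to isotropic designs.*

*(b) If $\eta_0>(q^2-1)/3$, then the supremum over isotropic designs tends to zero as $c\to\infty$.*

*(c) If $\eta_0>q^2-1$, then $\pi(c;1,\eta_0)\to0$ as $c\to\infty$.*

The proof is in Appendix D. In part (a), the nearly null direction of $\Omega$ is uniformly random, so no fixed contrast stands out. The construction uses many controls and has leverage $1-1/m$.

For every $h_0\in[1/q,1]$, Theorems 2 and 3 place the threshold between $h_0q^2/6$ and $6h_0q^2$. For the lower bound, take $k=\max(2,\lceil1/h_0\rceil)$.

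### 3.3 Consequences for the AHT test

**Corollary.** *At any nominal level $\alpha\in(0,1)$ and for any $q\ge3$, the supremum of the AHT rejection probability over regular designs with $\eta>q-1$ equals one. For $q\ge4$, this remains true among designs with $h\le1/(q-1)$.*

Indeed, the AHT critical value is bounded on $\eta\ge\eta_0$ whenever $\eta_0>q-1$. Moreover, $(q^2-1)/3>q-1$ for $q\ge3$, and $\psi(1/(q-1))=q-2/(q-1)>q-1$ for $q\ge4$. The same argument applies to any other reference distribution indexed by $(q,\eta)$ whose critical values are bounded in this way.

Conversely, the AHT rejection probability tends to $\alpha$ along any sequence of regular designs with $\eta/q^2\to\infty$. In that case (2) gives $\|\Omega^{-1}-I\|\to0$ in probability. Since
$$\mathrm E\big(|Q-z'z|\,\big|\,\Omega\big)\le\sqrt q\,\|\Omega^{-1}-I\|,$$
we have $Q=z'z+o_p(\sqrt q)$. The same argument applies to Hotelling's distribution, and the $\chi^2_q$ density is $O(q^{-1/2})$. Hence the two distribution functions merge uniformly.

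## 4 EXAMPLES

### 4.1 A block-randomized experiment with inverse probability weights

Take $m\ge2$ blocks of $n$ units, with a fraction $p\le1/2$ treated in each block. Regress the outcome on the treatment indicator and block dummies. Use weights $1/p$ for treated units and $1/(1-p)$ for controls, with $\Phi=I$. Then $\kappa=(1-p)/p$, and $\ddot R_i$ is the vector $a$ with entries $1/2$ for treated units and $-1/2$ for controls.

Let $\delta_i$ be the difference in arm means in block $i$. Then $\hat\beta=\bar\delta$ and $e_i=(\delta_i-\bar\delta)a+\tilde e_i$, where $\tilde e_i$ contains the deviations from the arm means. It follows that
$$B_i=\lambda aa'+\tilde P,\qquad \lambda=\frac{m-1}{mnp(1-p)},$$
where $\tilde P$ is the projector onto within-arm deviations. Thus
$$A_ie_i=\frac{\delta_i-\bar\delta}{\sqrt{\lambda n/4}}\,a+\tilde e_i.$$
Because $a'W_i\tilde e_i=0$ and $M=1/(m\,a'W_ia)$, Equation (1) becomes
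$$V=4p(1-p)\cdot\frac{\sum_i(\delta_i-\bar\delta)^2}{m(m-1)}. \tag{3}$$

The second factor is the usual unbiased estimator of $\operatorname{Var}(\bar\delta)$, and $4p(1-p)=4\kappa/(1+\kappa)^2$. This proves the equality claim in Theorem 1(b). It also shows that CR2 is inconsistent when $p<1/2$.

With normal errors, the null t-statistic is distributed as $t_{m-1}/\sqrt{4p(1-p)}$, and its Satterthwaite degrees of freedom are $m-1$. As $m\to\infty$, the rejection rate of a nominal 5% test tends to 11.7% if $p=0.2$ and to 24.0% if $p=0.1$.

### 4.2 A joint test of subgroup effects

Now consider an unweighted five-arm experiment with one unit per arm in each block, block fixed effects, and independent standard normal errors. The blocks belong to three sectors, containing 5, 41, and 41 blocks. We test that all $q=12$ sector-specific treatment effects are zero.

As computed in Appendix C.1, $\Omega$ has three independent $4\times4$ Wishart blocks, with 4, 40, and 40 degrees of freedom. Every contrast therefore has at least 4 Satterthwaite degrees of freedom. The total variance is $5+\frac12+\frac12=6$, so $\eta=26$. At the 5% level, the AHT test rejects when $Q$ exceeds $20.8\,F_{.95}(12,15)$, which is less than $52$.

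The contribution of the first sector to $Q$ is distributed as $16/t_4^2$. The rejection probability is thus at least
$$\Pr(t_4^2<16/52)=\frac{1}{2\sqrt{14}}\Big(3-\frac1{14}\Big)>0.39.$$

Large degrees of freedom do not prevent this. Take $k$ sectors with $k+1$ arms, so that $q=k^2$. Give the first sector $k+1$ blocks and each other sector $k^3+1$ blocks. Then $h=1/(k+1)$, all Satterthwaite degrees of freedom are at least $k$, and $\eta\ge k^4/(k+2)$.

As $k\to\infty$, the AHT critical value divided by $q$ tends to one. The first sector contributes $q/t_k^2$ to $Q$. The other sectors contribute independent terms with mean and variance asymptotic to $k$ and $2k$. Hence $Q/q$ converges in distribution to $1+1/\chi_1^2$, and the rejection probability tends to one.

## 5 CONCLUSION

A correct working model does not ensure that CR2 is unbiased or that the AHT test holds its level. The first problem can be repaired by the change of adjustment matrices in Theorem 1(c). The second comes from summarizing a design by $\eta$. For a given regular design, the null distribution of $Q$ under the normal working model can be simulated directly. Our results favor doing so when a joint hypothesis mixes poorly and well estimated constraints.

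Our analysis leaves three gaps. The finite critical values in Theorems 2 and 3 come from a compactness argument and are not explicit. The constant in Theorem 2 is shown to be exact only at leverages $1/k$ with $6\le k\le q$. Finally, we do not know whether $(q^2-1)/3$ remains the threshold when isotropy is dropped.

## REFERENCES

Bailly, G., R. E. Gaunt, F. Ouimet, D. Richards, and R. von Sachs. 2026. "Stein's method for the Wishart distribution." arXiv:2606.04859.

Bell, R. M., and D. F. McCaffrey. 2002. "Bias reduction in standard errors for linear regression with multi-stage samples." *Survey Methodology* 28: 169–81.

Cameron, A. C., and D. L. Miller. 2015. "A practitioner's guide to cluster-robust inference." *Journal of Human Resources* 50: 317–72.

Eisenbud, D., and J. Harris. 1988. "Vector spaces of matrices of low rank." *Advances in Mathematics* 70: 135–55.

Flanders, H. 1962. "On spaces of linear transformations with bounded rank." *Journal of the London Mathematical Society* 37: 10–16.

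Hansen, B. E. 2025. "Jackknife standard errors for clustered regression." Manuscript, University of Wisconsin.

Ivanyos, G., M. Karpinski, Y. Qiao, and M. Santha. 2015. "Generalized Wong sequences and their applications to Edmonds' problems." *Journal of Computer and System Sciences* 81: 1373–86.

Krishnamoorthy, K., and J. Yu. 2004. "Modified Nel and Van der Merwe test for the multivariate Behrens–Fisher problem." *Statistics & Probability Letters* 66: 161–69.

MacKinnon, J. G., M. Ø. Nielsen, and M. D. Webb. 2023. "Cluster-robust inference: A guide to empirical practice." *Journal of Econometrics* 232: 272–99.

Nie, Z. 2021. "Matrix anti-concentration inequalities with applications." arXiv:2111.05553.

Pötscher, B. M., and D. Preinerstorfer. 2018. "Controlling the size of autocorrelation robust tests." *Journal of Econometrics* 207: 406–31.

Pustejovsky, J. E., and E. Tipton. 2018. "Small-sample methods for cluster-robust variance estimation and hypothesis testing in fixed effects models." *Journal of Business & Economic Statistics* 36: 672–83. Revised version: arXiv:1601.01981.

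Pustejovsky, J. E., and E. Tipton. 2023. Corrigendum to the preceding article. *Journal of Business & Economic Statistics* 41: 650–52.

Qiu, Y., and L. Zhang. 2018. "Finite-sample bounds for the multivariate Behrens–Fisher distribution with proportional covariances." arXiv:1712.10099.

Tipton, E., and J. E. Pustejovsky. 2015. "Small-sample adjustments for tests of moderators and model fit using robust variance estimation in meta-regression." *Journal of Educational and Behavioral Statistics* 40: 604–34.

## Appendix A. Proof of Theorem 1

We first show that $(I-H_X)_i$, and hence $\Psi_i$, has range
$$\mathcal K_i=\{x:T_i'W_ix=0\}.$$
The normal equations for $T$ show that the range is contained in $\mathcal K_i$. Conversely, given $x\in\mathcal K_i$, define $\tilde x_i=x$ and $\tilde x_j=-\ddot U_jL_i^{-1}\ddot U_i'W_ix$ for $j\neq i$. Then $T'W\tilde x=0$ and $\ddot U'W\tilde x=0$, so $(I-H_X)_i\tilde x=x$. Note also that $T_i'W_i\ddot R_i=0$.

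**Part (a).** The range of $B_i$ is $D_i\mathcal K_i$, so its kernel is the column space of $(D_i')^{-1}W_iT_i$. Let $N_i$ be the orthogonal projector onto this kernel. Then
$$A_i\Psi_iA_i=D_i'(I-N_i)D_i=\Phi_i-W_iT_i(T_i'W_i\Phi_i^{-1}W_iT_i)^+T_i'W_i .$$
Taking expectations in (1) gives the bias formula. Its $i$th summand is the Gram matrix of $N_iD_iW_i\ddot R_i$, which vanishes exactly when $T_i'W_i^2\ddot R_i=0$.

**Part (b).** The argument is the usual proof of Wielandt's inequality. Let $u$ belong to the column space of $W_i\ddot R_i$, so that $T_i'u=0$. We have
$$u'D_i'N_iD_iu=\sup_x\frac{(u'W_ix)^2}{x'W_i\Phi_i^{-1}W_ix},$$
where $x$ ranges over nonzero vectors in the column space of $T_i$. If there are none, then $N_i=0$.

Let $\zeta$ be the harmonic mean of the extreme eigenvalues of $W_i$. The matrix $I-\zeta W_i^{-1}$ commutes with $\Phi_i$ and has operator norm at most $(\kappa-1)/(\kappa+1)$. Since $u'x=0$,
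$$u'W_ix=(\Phi_i^{1/2}u)'(I-\zeta W_i^{-1})(\Phi_i^{-1/2}W_ix).$$
The supremum is therefore at most $\big(\frac{\kappa-1}{\kappa+1}\big)^2u'\Phi_iu$. Summing over clusters proves the inequality, and (3) gives the equality case.

**Part (c).** The new $D_i$ is symmetric with range $\mathcal K_i$, so it maps $\mathcal K_i$ bijectively onto itself. Thus $B_i$ has range $\mathcal K_i$, and $A_i\Psi_iA_i=D_i^2=P_i\Phi_iP_i'$. Since $P_i'W_i\ddot R_i=W_i\ddot R_i$, it follows that $\mathrm E(V)=\operatorname{Var}(\hat\beta)$. ∎

## Appendix B. Four lemmas

From here on we work in the setting of Section 3. Say that a centered Gaussian matrix $F$ is *$\theta$-bounded* if $\operatorname{Var}(\operatorname{vec}F)\preceq\theta I$.

Put $u=\ddot RMC'G^{-1/2}$. The *score matrix* of a design is the $q\times m$ matrix $F$ with columns $f_i=u_i'A_ie_i$. Thus $\Omega=FF'$. Because $\mathrm E\|F\|^2=q$, every score matrix is $q$-bounded.

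**Lemma 1.** *The score matrix is $h/(1-h)$-bounded.*

*Proof.* Let $H_{ii}=\ddot U_i(\ddot U'\ddot U)^{-1}\ddot U_i'$. The matrix $B_i$ vanishes on the column space of $T_i$. It equals $I-H_{ii}$ on the orthogonal complement, which contains the columns of $u_i$. Hence
$$f_i=u_i'(I-H_{ii})^{-1/2}e_i, \tag{A1}$$
as in PT's Theorem 2. The columns of $u$ are orthonormal and lie in the column space of $\ddot U$, so $u_iu_i'\preceq H_{ii}\preceq hI$. Since $\operatorname{Var}(e)\preceq I$, any vectors $a_1,\dots,a_m\in\mathbb R^q$ satisfy
$$\operatorname{Var}\Big(\sum_ia_i'f_i\Big)\le\sum_i|(I-H_{ii})^{-1/2}u_ia_i|^2\le\frac h{1-h}\sum_i|a_i|^2.\qquad∎$$

**Lemma 2.** *If $F$ has $d$ rows, is $\theta$-bounded, and satisfies $\mathrm E(FF')=I$, then*
$$\mathrm E\|FF'-I\|^2\ge(1+2/d)\,\|\mathrm E(F'F)\|^2-\theta d .$$

*Proof.* Let $\Gamma_{ij}=\mathrm E(f_if_j')$. The Gaussian fourth moment formula gives
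$$\mathrm E\|FF'-I\|^2=\sum_{i,j}\big[(\operatorname{tr}\Gamma_{ij})^2+\operatorname{tr}(\Gamma_{ij}^2)\big].$$
Any $d\times d$ matrix $\Gamma$ satisfies
$$\operatorname{tr}(\Gamma^2)=2\|(\Gamma+\Gamma')/2\|^2-\|\Gamma\|^2\ge\tfrac2d(\operatorname{tr}\Gamma)^2-\|\Gamma\|^2.$$
Now $\sum_{i,j}(\operatorname{tr}\Gamma_{ij})^2=\|\mathrm E(F'F)\|^2$. Also $\sum_{i,j}\|\Gamma_{ij}\|^2=\|\operatorname{Var}(\operatorname{vec}F)\|^2\le\theta d$, because this covariance matrix has trace $d$. ∎

The next lemma extracts an exactly singular limit from a sequence of designs for which $Q$ is not tight. For a bilinear map $b$ on $\mathbb R^q\times\ell^2$, write $b_j(w)$ for its value at $w$ and the $j$th unit vector.

**Lemma 3.** *Suppose that a sequence of regular designs has $\theta$-bounded score matrices $F_n$ and satisfies $\Pr(Q_n>n)\ge\alpha>0$. After passing to a subsequence, there are a subspace $\mathcal E\subseteq\mathbb R^q$, a Hilbert space $\mathcal H$, and a bounded bilinear map $b:\mathbb R^q\times\ell^2\to\mathcal H$ with the following properties. Here $w_1,\dots,w_d$ denotes any orthonormal family in $\mathbb R^q$.*

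*(i) $\sum_j|b_j(w)|^2=|w|^2$ for $w\in\mathcal E$, and $\sum_s|b(w_s,x)|^2\le\theta|x|^2$ for $x\in\ell^2$.*

*(ii) For every $x\in\ell^2$, some unit vector $v\in\mathcal E$ satisfies $b(v,x)=0$.*

*(iii) On a suitable probability space, $\Omega_n$ converges in $L^2$ to an almost surely singular matrix $\Omega_\infty$.*

*(iv) Let $\tilde F_n$ have rows $w_s'F_n$, and let $P$ be an orthogonal projector on $\mathcal H$ of finite rank $r\ge1$. Then*
$$\liminf_n\|\mathrm E(\tilde F_n'\tilde F_n)\|^2\ge\frac1r\Big(\sum_{s,j}|Pb_j(w_s)|^2\Big)^2.$$

*Proof.* **Construction.** Diagonalizing the covariance, represent $F_n=\sum_jg_jF_{nj}$ using a common sequence of independent standard normal variables $g_j$. The matrices $F_{nj}$ are Frobenius-orthogonal, ordered by decreasing norm, and eventually zero. Their squared norms sum to $q$, so $\|F_{nj}\|^2\le\min(\theta,q/j)$.

Pass to a subsequence along which every $q\times q$ matrix $F_{nj}F_{nl}'$ converges. The limits form a positive semidefinite kernel. Hence there are linear maps $b_j$ into a Hilbert space such that
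$$\langle b_j(w),b_l(\tilde w)\rangle=\lim_nw'F_{nj}F_{nl}'\tilde w .$$
For finitely supported $x$, put $b(w,x)=\sum_jx_jb_j(w)$. The bound $\|\sum_jx_jF_{nj}\|^2\le\theta|x|^2$ gives the inequality in (i) and extends $b$ to $\ell^2$.

By Fatou's lemma, the symmetric matrix $J$ defined by $w'Jw=|w|^2-\sum_j|b_j(w)|^2$ is positive semidefinite. Taking $\mathcal E=\ker J$ completes (i).

**Convergence.** Fix a unit vector $w$ and let $K_n=(w'F_{nj}F_{nl}'w)_{j,l}$. This matrix is positive semidefinite with trace one. If $\Pi$ projects onto the coordinates $j>D$, then
$$\|\Pi K_n\|^2=\operatorname{tr}\big(K_n^{1/2}\Pi K_n^{1/2}K_n\big)\le\lambda_{\max}(\Pi K_n\Pi)\le q/D.$$
The entrywise convergence of $K_n$ is therefore convergence in Frobenius norm. Furthermore,
$$w'\Omega_nw-1=\sum_{j,l}(K_n)_{jl}(g_jg_l-1_{j=l}),$$
and a sum of this form with symmetric coefficient matrix $K$ has second moment $2\|K\|^2$. By polarization, $\Omega_n\to\Omega_\infty$ in $L^2$, where
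$$w'\Omega_\infty w=w'Jw+\Big|\sum_jg_jb_j(w)\Big|^2. \tag{A2}$$
The series converges almost surely and in $L^2$.

**Singularity.** We have $Q_n\le|z|^2/\lambda_{\min}(\Omega_n)$. Hence $\liminf_n\Pr(\lambda_{\min}(\Omega_n)\le t)\ge\alpha$ for every $t>0$. It follows that $\Pr(\det\Omega_\infty=0)\ge\alpha$.

Fix a unit vector $x\in\ell^2$ and let $\xi=\sum_jx_jg_j$. We can write
$$\sum_jg_jb_j(w)=Z(w)+\xi\, b(w,x),$$
where $Z$ is a random linear map independent of $\xi$. Given $Z$, the determinant of $\Omega_\infty$ is a polynomial in $\xi$. It vanishes with positive probability, so it is the zero polynomial for some value of $Z$.

For that value and every $t$, (A2) yields a unit vector $v_t\in\mathcal E$ with $Z(v_t)+t\,b(v_t,x)=0$. Dividing by $t$ and taking a limit point as $t\to\infty$ proves (ii). Applying (ii) to $x=(g_1,\dots,g_D,0,\dots)$ and letting $D\to\infty$ in (A2) completes (iii).

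**Lower bound.** We have
$$\|\mathrm E(\tilde F_n'\tilde F_n)\|^2=\sum_{s,t,j,l}(w_s'F_{nj}F_{nl}'w_t)^2.$$
By Fatou's lemma, the lower limit is at least $\|\Lambda\|^2$, where $\Lambda=\sum_{s,j}b_j(w_s)\otimes b_j(w_s)$. Cauchy–Schwarz gives $\|\Lambda\|^2\ge(\operatorname{tr}P\Lambda)^2/r$, which is (iv). ∎

The last lemma is algebraic. Its first step is the classical kernel-to-image argument of Flanders (1962). Alternating images and preimages also underlies the Wong sequences of Ivanyos et al. (2015).

**Lemma 4.** *Suppose that $b$ satisfies Lemma 3(ii). Then there is a unit vector $v\in\mathcal E$ for which $\mathcal L=b(v,\ell^2)$ has dimension $r\le q-1$, together with an $(r+1)$-dimensional subspace $\mathcal E_0\subseteq\mathcal E$ containing $v$, such that*
$$w\in\mathcal E_0\ \text{ and }\ b(v,x)=0\quad\Longrightarrow\quad b(w,x)\in\mathcal L. \tag{A3}$$

*Proof.* We use the following fact twice. If linear maps $Y(t)=Y_0+tY_1+o(t)$ have rank at most $\operatorname{rank}Y_0<\infty$ for small $t$, then
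$$Y_1(\ker Y_0)\subseteq\operatorname{range}Y_0. \tag{A4}$$
To see this, choose vectors $x_j$ whose images form a basis of the range of $Y_0$, and let $x\in\ker Y_0$. The vectors $Y(t)x_j$ and $Y(t)x/t$ are linearly dependent. So are their limits as $t\to0$, which proves (A4).

Regard $b(\cdot,x)$ as a map on $\mathcal E$, and let $\mathcal O$ be the open set of $x$ at which its rank is maximal. Take $x_0\in\mathcal O$ and a unit vector $v\in\ker b(\cdot,x_0)$. Applying (A4) to $b(\cdot,x_0+ty)$ for each $y$ gives
$$b(v,\ell^2)\subseteq b(\mathcal E,x_0).$$
The right side has dimension at most $q-1$. Among all such pairs $(x_0,v)$, choose one that maximizes $r=\dim b(v,\ell^2)$.

The preimage of $\mathcal L$ under $b(\cdot,x_0)$ has dimension at least $r+1$, because $\mathcal L$ lies in the range of this map and the kernel contains $v$. Let $\mathcal E_0$ be an $(r+1)$-dimensional subspace of the preimage that contains $v$.

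Given $w\in\mathcal E_0$, choose $y$ with $b(w,x_0)+b(v,y)=0$. For small $t$ we have $x_0+ty\in\mathcal O$. The rank is constant there, so the orthogonal projector $\Pi(t)$ onto $\ker b(\cdot,x_0+ty)$ is smooth in $t$. Differentiating $b(\Pi(t)v,x_0+ty)=0$ at $t=0$ shows that $w_0=w-\dot\Pi(0)v$ lies in $\ker b(\cdot,x_0)$. Therefore
$$v(t)=\Pi(t)(v+tw_0)=v+tw+o(t).$$
By maximality of $r$, the map $b(v(t),\cdot)$ has rank at most $r$. Applying (A4) to this map proves (A3). ∎

## Appendix C. Proof of Theorem 2

### C.1 Part (a)

If $v$ is a unit eigenvector for the smallest eigenvalue of $\Omega$, then $Q\ge(v'z)^2/\lambda_{\min}(\Omega)$, and $v'z\sim N(0,1)$ by independence. It thus suffices to find designs in the class along which $\lambda_{\min}(\Omega)\to0$ in probability.

Let $K$ be a $(k+1)\times k$ matrix with orthonormal columns orthogonal to the vector of ones. A *sector* with $k$ regressors consists of $\ell$ clusters of size $k+1$. Each cluster has its own intercept and regressors $\omega_iK$, where $\omega\in\mathbb R^\ell$ is a unit vector. Different sectors have separate coefficients, and we test all of them. Then $\Omega$ is block diagonal with independent blocks.

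Cluster $i$ has leverage $\omega_i^2$. By (A1), the score matrix of the sector is
$$\Xi\,(I-\omega\omega')\operatorname{diag}\Big(\omega_i\big/\sqrt{1-\omega_i^2}\Big), \tag{A5}$$
where $\Xi$ is the $k\times\ell$ standard normal matrix with columns $K'\epsilon_i$.

When the $\omega_i$ are equal, the sector is a reparameterized randomized block experiment. Its block of $\Omega$ is a Wishart matrix with $\ell-1$ degrees of freedom, divided by $\ell-1$. This block has total variance $k(k+1)/(\ell-1)$.

Take a first sector with $k$ regressors, $k+1$ clusters, and $\omega\propto(1,\dots,1,t)$, where $0<t<1$. Its leverage is below $1/k$. The matrix multiplying $\Xi$ in (A5) has rank $k$, so the corresponding block of $\Omega$ is almost surely nonsingular. If $k<q$, add a second sector with $q-k$ regressors and $\ell>q$ clusters having equal $\omega_i$. The resulting design is regular and has $h\le1/k$.

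As $t\to0$, the first block converges in $L^2$ to a scaled Wishart matrix with $k-1$ degrees of freedom, which is singular. Thus $\lambda_{\min}(\Omega)\to0$ in probability, while
$$\frac{q(q+1)}{\eta}\to\frac{k(k+1)}{k-1}+\frac{(q-k)(q-k+1)}{\ell-1}.$$
The first term equals $q(q+1)/\psi(1/k)$. For sufficiently large $\ell$, we therefore have $\eta>\eta_0$ for all small $t$. ∎

### C.2 Part (b)

Suppose that $\pi(c;h_0,\eta_0)$ does not tend to zero. Then some sequence of designs in the class satisfies $\Pr(Q_n>n)\ge\alpha>0$. By Lemma 1, we may apply Lemma 3 with $\theta=h_0/(1-h_0)\le1/5$.

Take $v$, $\mathcal L$, $r$, and $\mathcal E_0$ from Lemma 4, and put $d=r+1$. Let $w_1=v,w_2,\dots,w_d$ be an orthonormal basis of $\mathcal E_0$. Let $x_1,\dots,x_r$ be an orthonormal basis of the orthogonal complement of $\ker b(v,\cdot)$.

Hilbert–Schmidt norms do not depend on the basis, so Lemma 3(i) gives
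$$1=\sum_{j=1}^r|b(v,x_j)|^2\le r\theta .$$
Hence $r\ge1/\theta\ge5$, and $\rho=r\theta-1$ is nonnegative.

Let $P$ be the projector onto $\mathcal L$. By (A3), each map $(I-P)b(w_s,\cdot)$ vanishes on $\ker b(v,\cdot)$. For $s=1$ it vanishes everywhere. Using Lemma 3(i) again,
$$\sum_{s=1}^d\sum_{j\ge1}|(I-P)b_j(w_s)|^2\le\sum_{j=1}^r\sum_{s=2}^d|b(w_s,x_j)|^2\le r\theta-1=\rho .$$
Because $\sum_{s,j}|b_j(w_s)|^2=d$, we obtain
$$\sum_{s,j}|Pb_j(w_s)|^2\ge d-\rho>0 .$$

The matrix $\tilde F_n$ with rows $w_s'F_n$ is $\theta$-bounded and satisfies $\mathrm E(\tilde F_n\tilde F_n')=I_d$. Also $\|\tilde F_n\tilde F_n'-I_d\|\le\|\Omega_n-I_q\|$. Lemmas 2 and 3(iv) now give
$$\begin{aligned}
\liminf_n\mathrm E\|\Omega_n-I\|^2&\ge\frac{d+2}{d}\cdot\frac{(d-\rho)^2}{r}-\theta d\\
&\ge\frac{(r+3)(r+1-2\rho)}r-\theta(r+1)\\
&=\frac1\theta+3+2\theta+\rho\Big(\frac1\theta-3-\frac9r\Big).
\end{aligned}$$
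The second line uses $(d-\rho)^2\ge d(d-2\rho)$, and the third uses $r\theta=1+\rho$. The last term is nonnegative because $1/\theta\ge5$ and $r\ge5$. Finally,
$$\frac1\theta+3+2\theta=\frac{1+h_0}{h_0(1-h_0)}.$$
By (2), $\limsup_n\eta_n\le\psi(h_0)<\eta_0$, a contradiction. ∎

## Appendix D. Proof of Theorem 3

### D.1 Part (a)

We use the exterior product, a classical source of singular matrix spaces (Eisenbud and Harris 1988). For $g\sim N(0,I_q)$ and $0<t<1$, define
$$\Omega_t=\frac{|g|^2I-(1-t)gg'}{q-1+t}.$$
This matrix has mean $I$ and a rotation-invariant distribution. Its smallest eigenvalue, $t|g|^2/(q-1+t)$, is almost surely positive and tends to zero with $t$. As $t\to0$,
$$\mathrm E\|\Omega_t-I\|^2\to\frac{\mathrm E|g|^4}{q-1}-q=\frac{3q}{q-1},$$
so the value of (2) tends to $(q^2-1)/3$. By the first paragraph of Appendix C.1, it remains only to realize $\Omega_t$ by a design.

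Let $\iota_1,\dots,\iota_q$ be the standard basis of $\mathbb R^q$, and put $m=q(q-1)/2+2$. Form the $q\times(m-1)$ matrix whose columns are $g_j\iota_l-g_l\iota_j$ for $j<l$ and $\sqrt t\,g$, all divided by $\sqrt{q-1+t}$. Its product with its transpose is $\Omega_t$.

Multiply this matrix on the right by an $(m-1)\times m$ matrix with orthonormal rows orthogonal to the vector of ones. The product with the transpose is unchanged. The new columns have the form $Y_i'g$, where the fixed $q\times q$ matrices $Y_i$ satisfy
$$\sum_iY_i=0,\qquad\sum_iY_i'Y_i=I.$$

Take $m$ clusters of size $q+1$, each with its own intercept. Let $K$ be as in Appendix C.1 with $k=q$, and set $R_i=KY_i$ and $C=I$. The columns of $R$ are orthonormal and belong to
$$\mathcal V=\Big\{(Ka_1,\dots,Ka_m):\ \sum_ia_i=0\Big\}.$$
Choose $S$ to complete them to an orthonormal basis of $\mathcal V$.

Then $u=R$ and $H_{ii}=(1-1/m)KK'$. The residuals are $e_i=Kg/\sqrt m$, where $g=m^{-1/2}\sum_jK'\epsilon_j\sim N(0,I_q)$. Equation (A1) gives $f_i=Y_i'g$, so $\Omega=\Omega_t$. ∎

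### D.2 Parts (b) and (c)

Suppose that the relevant supremum does not tend to zero, and apply Lemma 3 with $\theta=q$. Put
$$\tau=\mathrm E\|\Omega_\infty-I\|^2,\qquad\sigma^2=\operatorname{Var}(\operatorname{tr}\Omega_\infty).$$
Convergence in $L^2$ gives $\mathrm E(\Omega_\infty)=I$ and $q(q+1)/\eta_n\to\tau$. Since $\Omega_\infty$ is singular,
$$(\operatorname{tr}\Omega_\infty)^2\le(q-1)\operatorname{tr}(\Omega_\infty^2).$$
Taking expectations yields
$$\sigma^2\le(q-1)\tau-q. \tag{A6}$$
Thus $\tau\ge q/(q-1)$, or $\lim_n\eta_n\le q^2-1$. This contradicts the hypothesis of (c).

For (b), isotropy passes to the limit, so $\operatorname{Var}(w'\Omega_\infty w)$ is constant on the unit sphere. Take $v$ and $\mathcal L$ from Lemma 4. Apply Lemma 3(iv) with $d=1$, $w_1=v$, and $P$ the projector onto $\mathcal L$. This gives
$$\operatorname{Var}(v'\Omega_\infty v)=\lim_n2\|\mathrm E(\tilde F_n'\tilde F_n)\|^2\ge\frac2r\ge\frac2{q-1}.$$

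For a symmetric matrix $\Delta$, the average of $(w'\Delta w)^2$ over the unit sphere is
$$\frac{2\|\Delta\|^2+(\operatorname{tr}\Delta)^2}{q(q+2)}.$$
Taking $\Delta=\Omega_\infty-I$ and then expectations, we obtain
$$2\tau+\sigma^2\ge\frac{2q(q+2)}{q-1}.$$
Together with (A6), this gives $\tau\ge3q/(q-1)$. Hence $\lim_n\eta_n\le(q^2-1)/3$, which contradicts the hypothesis of (b). ∎
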